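# At Most Five Extremals in the Planar Time Optimal Transfer of a Dynamic Object

Claude

*Autonomous unpublished manuscript*

***Abstract*— A particle is steered between two given states (position and velocity) by a force of bounded Euclidean magnitude. For planar motion we prove that the boundary value problem of the maximum principle, taken without a sign condition on the Hamiltonian, has at most five solutions. The admissible transfer times form at most three intervals, and at most three trajectories are locally optimal. All three bounds are attained on an open set of boundary data. In every dimension, for distinct initial and final velocities, we determine exactly when the solution is unique for all displacements, and we prove uniqueness for the return to the initial position. The upper bounds are not proved for spatial data that do not lie in a plane.**

## I. Introduction

For the fastest transfer of a particle by a bounded force, the maximum principle gives the form of the control, and the motion is then expressed in elementary functions [1–3]. There remains a transcendental system for the adjoint constants and the duration. It was studied for equal initial and final velocities in [4], for a prescribed final position and velocity in [5], and for the return to the initial position in [6]. Johnson [7], building on [8], reduced the planar system to a numerical search over two parameters. He also pointed out that it can have nonoptimal solutions, including local minima.

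A computed root therefore need not be the optimum, and one wants to know how many roots there can be. On a line there are at most three. The admissible durations then form a ray, or an interval followed by a ray [9] (see [10] for a discrete analogue). We know of no published bound for general planar data.

We prove that the sharp bound in the plane is five. The velocity of an extremal runs along a catenary. This is implicit in the integrated equations of [6, 7], and a hanging chain also appears in a related problem with a speed limit [11]. The gaps between admissible durations turn out to be governed by the unstable catenoid of the classical soap film problem [12]. The main new step is an inequality between the fourth, fifth and sixth derivatives of its area.

The introduction of [7] mentions an example from [8] with a continuum of stationary solutions. We have not examined that example. When all boundary values are fixed and solutions are counted as in Section II, Theorem 1 excludes a continuum.

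## II. Formulation of the problem

After scaling the mass and the bound on the force, the problem in $\mathbb R^n$, $n\ge2$, reads

$$
\begin{gathered}
\dot x=v,\qquad \dot v=u,\qquad |u|\le1,\qquad T\to\min,\\
x(0)=x_0,\quad v(0)=v_0,\quad x(T)=x_1,\quad v(T)=v_1 .
\end{gathered}\tag{1}
$$

Controls are measurable, and we assume $(x_0,v_0)\ne(x_1,v_1)$. Put $X=x_1-x_0$ and $d=|v_1-v_0|$.

A trajectory and its duration $T$ are *admissible* if the constraints in (1) hold. A *window* is a connected component of the set of admissible durations; it may be a point. An *extremal* is an admissible trajectory whose control has the form

$$
u(t)=\frac{q(t)}{|q(t)|},\qquad q(t)=q^0+tp\not\equiv0. \tag{2}
$$

We count trajectories, not adjoint vectors. As in [6, 7], no sign condition is imposed on the Hamiltonian, so local maxima of the duration are also counted.

An admissible trajectory is *locally optimal* if it is not a limit of admissible trajectories of smaller duration. Here the durations are required to converge, and the states to converge uniformly in the normalized time $t/T$. By the maximum principle [1], every locally optimal trajectory is an extremal.

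**Theorem 1.** *Let $n=2$ or, more generally, let $v_0,v_1,X$ be linearly dependent. Then problem (1) has at most five extremals, at most three windows, and at most three locally optimal trajectories. For $n=2$, all three bounds are attained on a nonempty open set of data $(v_0,v_1,X)$.*

For $p\in\mathbb R^n$ write

$$
y_i=p\cdot v_i,\qquad \delta=y_1-y_0,\qquad \ell=(d^2|p|^2-\delta^2)^{1/2}.
$$

Let $C$ be the cone of those $p$ for which some $a$ with $0<a\le\min(y_0,y_1)$ satisfies

$$
\ell<a\operatorname{arcosh}\frac{y_0}{a}+a\operatorname{arcosh}\frac{y_1}{a}. \tag{3}
$$

**Theorem 2.** *Let $n\ge2$ and $v_0\ne v_1$.*

*(a) The extremal is unique for every $X$ if and only if $C$ is empty. This holds whenever $v_0\cdot v_1\le0$. If $|v_0|=|v_1|$, it holds exactly when the angle between $v_0$ and $v_1$ is at least*
$$
2\arctan\max_{s>0}\frac{s}{\cosh s}\approx67.07^\circ .
$$

*(b) If $X=0$, the extremal is unique.*

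## III. Solution for a fixed duration

For $T\ge d$, let $D(T)$ be the set of displacements $\int_0^Tv\,dt$, where $v$ is 1-Lipschitz, $v(0)=v_0$ and $v(T)=v_1$. This set is compact and convex. For unit vectors $p$ define

$$
\sigma(T,p)=\min_{\tilde X\in D(T)}p\cdot\tilde X,\qquad
F(T)=\min_{|p|=1}\bigl(p\cdot X-\sigma(T,p)\bigr).
$$

By separation, $T$ is admissible exactly when $T\ge d$ and $F(T)\ge0$.

**Lemma 1.** *For $T>d$ and $|p|=1$,*

$$
4\sigma=2T(y_0+y_1)-\min_{0<h\le\infty}\Bigl[(T^2-d^2)\coth h+\ell^2\Bigl(\coth h-\frac1h\Bigr)\Bigr]. \tag{4}
$$

*With the minimizing $h$,*

$$
\frac{\partial\sigma}{\partial T}=H:=\frac{y_0+y_1-T\coth h}{2},\qquad \sigma>HT. \tag{5}
$$

*The function $F$ is continuous on $[d,\infty)$, $F(d)\le0$, and $F(T)\to\infty$ as $T\to\infty$. Its zeros are exactly the durations of extremals. Each zero is the duration of only one admissible trajectory.*

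*Proof.* Let a control $u$ of the form (2) take $v_0$ to $v_1$ in time $T$. Let $\tilde u$ be any control doing the same, with displacement $\tilde X$. Integration by parts gives

$$
q(T)\cdot v_1-q(0)\cdot v_0-p\cdot\tilde X=\int_0^Tq\cdot\tilde u\,dt\le\int_0^T|q|\,dt, \tag{6}
$$

with equality only for $\tilde u=u$. Thus $u$ is the only minimizer of $p\cdot\tilde X$.

We construct such a $u$ for each unit $p$ and each $T>d$. Suppose first that $\ell>0$, and write $v_1-v_0=\ell e+\delta p$ with a unit vector $e\perp p$. Let $v$ traverse with unit speed the catenary

$$
v=v_*+as\,e+(H+a\cosh s)\,p,\qquad m-h\le s\le m+h,\qquad v_*\perp p .
$$

Its arc length is $a\sinh s$ up to a constant, so the control has the form (2) with $q=ae+(a\sinh s)p$. The boundary conditions are

$$
\ell=2ah,\qquad \delta=2a\sinh m\sinh h,\qquad T=2a\cosh m\sinh h,
$$

together with the expression for $H$ in (5) and a choice of $v_*$. They have a unique solution, determined by

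$$
\frac{\sinh h}{h}=\frac{\sqrt{T^2-\delta^2}}{\ell}. \tag{7}
$$

Integration yields

$$
\sigma=HT+a^2\int_{m-h}^{m+h}\cosh^2s\,ds=HT+\frac{\ell^2}{4h}+\frac{T^2+\delta^2}{4}\coth h .
$$

The bracket in (4) equals $(T^2-\delta^2)\coth h-\ell^2/h$, and (7) describes its only minimum. This proves (4) and (5).

If $\ell=0$, take $u=p\operatorname{sign}\bigl(t-(T-\delta)/2\bigr)$. The same formulas hold with $h=\infty$.

By (7), $h\to\infty$ as $\ell\to0$, so $\sigma$ is continuous for $T>d$. As $T\to d$, the set $D(T)$ shrinks to the single point $D(d)$. Hence $\sigma$ and $F$ are continuous up to $T=d$, and $F(d)\le0$. Since $\coth h\ge\max(1,1/h)$, formula (4) gives $F(T)\to\infty$.

For an extremal with $p\ne0$, inequality (6) gives $F(T)=0$. If $p=0$, the control is constant, $T=d$, and again $F(T)=0$. In both cases (6) gives uniqueness.

Conversely, let $F(T)=0$. If $T=d$, the control is a constant unit vector. If $T>d$, an admissible control minimizes $p\cdot\tilde X$ for some unit $p$, so it is the control constructed above. ∎

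If $d=0$, then $F(T)=T^2/4-|X-Tv_0|$. Its zeros are the positive roots of

$$
T^4-16|v_0|^2T^2+32(X\cdot v_0)T-16|X|^2 .
$$

By Descartes' rule there are at most three, and every window contains one. The upper bounds of Theorem 1 follow in this case. **From now on $d>0$.**

## IV. Abnormal trajectories

Along the trajectory constructed in Lemma 1, the Hamiltonian $|q|-p\cdot v$ equals $-H$. Critical points of $\sigma(\cdot,p)$ therefore correspond to abnormal extremals. Their catenaries have the directrix in the hyperplane $p^\perp$. The next lemma restates, in the form we need, the classical description of the catenaries through two points with a given directrix [12]. Sums run over $i=0,1$.

**Lemma 2.** *The cone $C$ is open and convex. Let $|p|=1$. If $p\notin C$, then $\sigma(\cdot,p)$ is strictly decreasing. If $p\in C$, then $\sigma(\cdot,p)$ has positive derivative on some interval and has exactly one local maximum point $T(p)$ in $(d,\infty)$. The value $S(p)=\sigma(T(p),p)$ exceeds $d^2/8$.*

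*For $p\in C$ with $\ell=0$, we have $S=(y_0^2+y_1^2)/2$. For $p\in C$ with $\ell>0$, we have*

$$
S=\frac{a^2}{2}\sum(s_i+\sinh s_i\cosh s_i), \tag{8}
$$

*where the positive numbers $a,s_0,s_1$ are analytic functions of $(y_0,y_1,\ell)$ determined by*

$$
y_i=a\cosh s_i,\qquad \ell=a(s_0+s_1),\qquad \Delta:=\sum(s_i-\coth s_i)>0. \tag{9}
$$

*Proof.* The function $a\operatorname{arcosh}(y/a)$ is jointly concave in $(a,y)$, and $\ell$ is convex in $p$. So $C$ is convex. It is open because (3) is strict and $a$ may be decreased slightly.

If $\ell=0$, then $d=|\delta|$ and $2H=y_0+y_1-T$, and all the assertions follow from (4).

Let $\ell>0$. By (7), $h$ increases from $0$ to $\infty$ with $T$, and

$$
(T\coth h)^2=G(h):=\delta^2\coth^2h+\ell^2\,\frac{\cosh^2h}{h^2}.
$$

The function $G$ is strictly convex and tends to infinity at both ends. Thus either $H\le0$ with at most one zero, or $H$ has the successive signs $-,+,-$. The second case occurs exactly when $H=0$ and $G'(h)>0$ at some point. That point is then the only local maximum of $\sigma$.

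Put $s_0=h-m$ and $s_1=h+m$. The equation $H=0$ means $y_i=a\cosh s_i$, and differentiation gives

$$
G'(h)=8a^2\coth h\,\Bigl[\sinh s_0\sinh s_1-\frac{\sinh(s_0+s_1)}{s_0+s_1}\Bigr].
$$

Since $s_0+s_1>0$, this is positive exactly when $s_0,s_1>0$ and $\Delta>0$. So the second case is equivalent to the solvability of (9).

The right side of (3) is concave in $a$, tends to zero as $a\to0$, and has derivative $\Delta$. Hence (9) is solvable exactly when $p\in C$. The solution is unique, and it is analytic by the implicit function theorem. Formula (8) is the integral $a^2\int_{-s_0}^{s_1}\cosh^2s\,ds$.

Finally, $s_0+s_1>2$ and $\sinh s\cosh s>\cosh^2s-1$ for $s>0$, so $2S>y_0^2+y_1^2$. Both $\ell$ and $|\delta|$ are less than $y_0+y_1$. Therefore $d^2<4(y_0^2+y_1^2)<8S$. ∎

The number $2\pi S$ is the area of the unstable catenoid spanning coaxial circles of radii $y_0,y_1$ at distance $\ell$. The formulas of Lemma 2 define $S$ on the whole cone $C$. There $S$ is homogeneous of degree two and $a$ of degree one.

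Now let $n=2$, so that $\ell$ is the absolute value of a linear form in $p$. Take a line $p(k)$, affinely parametrized and not passing through the origin. We restrict all functions to the interval where $p(k)\in C$, and primes denote $d/dk$. The function $\ell$ vanishes at no more than one point, which we call *axial*, and it is affine on each side of that point.

**Lemma 3.** *Along such a line, $S$ is of class $C^2$ and is analytic off the axial point. Put $J=S'''$.*

*(a) The function $K=a^4J$, extended by zero at the axial point, is continuous and strictly increasing.*

*(b) Where $J>0$, put $w=J^{-1/4}$ and $\Omega=w^3w''$. Then $\Omega\ge0$ implies $\Omega'<0$.*

*Proof.* *Step 1: the third derivative.* Away from the axial point, introduce $\tau$ by $d\tau=dk/a^2$. In this proof dots denote $d/d\tau$. Put

$$
\varepsilon=a^3a'',\qquad z_i=\dot s_i,\qquad \gamma_i=\coth s_i,\qquad g_i=\gamma_i(\varepsilon+z_i^2).
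$$

Every smooth function $\varphi$ satisfies

$$
(a\varphi)''=a^{-3}(\ddot\varphi+\varepsilon\varphi). \tag{10}
$$

Since $y_i$ and $\ell$ are affine in $k$, the choices $\varphi=\cosh s_i$ and $\varphi=s_0+s_1$ give

$$
\dot z_i=-g_i,\qquad \sum g_i=\varepsilon(s_0+s_1),\qquad\text{that is,}\quad \varepsilon\Delta=\sum\gamma_iz_i^2. \tag{11}
$$

Differentiating (9) once gives

$$
y_i'=a'\cosh s_i+\frac{z_i\sinh s_i}{a},\qquad \ell'=a'(s_0+s_1)+\frac{z_0+z_1}{a}. \tag{12}
$$

The numbers $z_0,z_1$ cannot both vanish. Otherwise $(\delta',\ell')$ would be proportional to $(\delta,\ell)$, and the line would pass through the origin. Hence $\varepsilon>0$ and $g_i>0$.

From (8) and (12),

$$
S'=\sum y_i'\,a\sinh s_i+\ell'a. \tag{13}
$$

By (10) and (11), $(a\sinh s_i)''=-a^{-3}(\varepsilon+z_i^2)/\sinh s_i$. Differentiate (13) twice and substitute (12). The terms containing $a'$ cancel by (11), and we obtain

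$$
K=-\sum z_i^3,\qquad \dot K=3\sum z_i^2g_i>0. \tag{14}
$$

*Step 2: the axial point.* As $k$ approaches this point, the $y_i$ have positive limits and $a<\ell/2\to0$. Thus $s_i\to\infty$ and $\Delta\to\infty$. Equations (12) give

$$
a'\Delta=\ell'-\sum\frac{y_i'}{\sinh s_i},\qquad z_i=a\Bigl(\frac{y_i'}{\sinh s_i}-a'\gamma_i\Bigr).
$$

So $a'\to0$, $z_i\to0$ and $K\to0$. Together with (14), this proves (a).

Since $a\sinh s_i=(y_i^2-a^2)^{1/2}$, formulas (8) and (13) show that from either side

$$
S\to\tfrac12\sum y_i^2,\qquad S'\to\sum y_iy_i',\qquad S''\to\sum y_i'^2 .
$$

Hence $S$ is of class $C^2$.

*Step 3: normalization.* We prove (b) at a given point, which we take to be $k=0$. Put $b=a'(0)/a(0)$ and consider the line

$$
\tilde p(\kappa)=(1-b\kappa)\,p(k),\qquad k=\frac{\kappa}{1-b\kappa}.
$$

Homogeneity gives $\tilde S=(1-b\kappa)^2S$ and $\tilde a=(1-b\kappa)a$. Differentiation then gives

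$$
\tilde J=(1-b\kappa)^{-4}J,\qquad \tilde w=(1-b\kappa)w,\qquad \tilde\Omega(\kappa)=\Omega(k),\qquad \tilde a'(0)=0 .
$$

Multiplying the line by a positive constant multiplies $\Omega$ by a positive constant. We may therefore assume $a(0)=1$ and $a'(0)=0$.

*Step 4: three more derivatives.* We omit the index $i$. Using $\dot\gamma=-(\gamma^2-1)z$ and differentiating the second equation of (11), we get

$$
\dot g=\gamma\dot\varepsilon-3\gamma zg+z(\varepsilon+z^2),\qquad
\Delta\dot\varepsilon=-Y,\qquad Y:=\sum(3\gamma zg-z^3).
$$

Differentiate (14), using $\dot\varepsilon\sum\gamma z^2=-\varepsilon Y$. This yields

$$
\ddot K=\sum(-15zg^2+6\varepsilon z^3+3z^5),
$$

$$
\dddot K=\sum(15g^3+90\gamma z^2g^2-48\varepsilon z^2g-45z^4g)-\dot\varepsilon\sum(30\gamma zg-6z^3).
$$

Put $r=1/a$. Then $J=r^4K$ and $d/dk=r^2\,d/d\tau$, and (10) gives $\ddot r=-\varepsilon r$. At $k=0$ we have $r=1$ and $\dot r=0$, so

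$$
J'=\dot K,\qquad J''=\ddot K-4\varepsilon K,\qquad J'''=\dddot K-14\varepsilon\dot K-4\dot\varepsilon K .
$$

Consequently, at $k=0$,

$$
\begin{aligned}
J'&=3\Bigl(\Delta\varepsilon^2+\sum\gamma z^4\Bigr),\\
-J''&=5\varepsilon Y+\sum z^3U,\qquad U=15\gamma g-5\varepsilon-3z^2,\\
J'''&=\frac{10Y^2}{\Delta}+\sum Z,\qquad Z=15g^3+90\gamma z^2g^2-90\varepsilon z^2g-45z^4g .
\end{aligned}\tag{15}
$$

*Step 5: the inequality.* We claim that, for each index,

$$
2z^2U^2<5\gamma Z. \tag{16}
$$

This is clear if $z=0$. Otherwise put $\chi=\gamma^2>1$ and $\nu=1+\varepsilon/z^2>1$. Expansion gives

$$
z^{-6}(5\gamma Z-2z^2U^2)=75\chi^2\nu^3-150\chi\nu^2+105\chi\nu-50\nu^2+40\nu-8 .
$$

The right side increases with $\chi$ for $\chi\ge1$. At $\chi=1$ it equals

$$
75(\nu-1)^3+(5\nu-8)^2+3>0,
$$

which proves (16).

The Cauchy–Schwarz inequality, applied to (15), now gives

$$
J''^2\le\Bigl(\Delta\varepsilon^2+\sum\gamma z^4\Bigr)\Bigl(\frac{25Y^2}{\Delta}+\sum\frac{z^2U^2}{\gamma}\Bigr)<\frac{J'}{3}\cdot\frac{5J'''}{2}.
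$$

Thus, at $k=0$,

$$
J'>0,\qquad 6J''^2<5J'J'''. \tag{17}
$$

We have $\Omega=(5J'^2-4JJ'')/(16J^3)$, and hence

$$
-16J^4\Bigl(\Omega'+\frac{3J'}{2J}\,\Omega\Bigr)=4J'''J^2-12J'J''J+\frac{15}{2}J'^3 .
$$

Regard the right side as a quadratic polynomial in $J$. By (17), its constant term is positive and its discriminant is negative, so it is positive. Therefore $\Omega'<-3J'\Omega/(2J)$, which proves (b). ∎

## V. Number of extremals

Let $n=2$. When $X\ne0$, choose coordinates with $X=(|X|,0)$. For a real number $\eta$, consider on $C$ the homogeneous function

$$
f(p)=S(p)-|p|\,(p\cdot X)+\eta|p|^2 .
$$

On the line $p=(1,k)$ we have

$$
f'''=J-E,\qquad E(k)=-3|X|\,k\,(1+k^2)^{-5/2}.
$$

**Lemma 4.** *Let $X\ne0$. There are no nonaxial points $k_1<k_2<k_3<k_4$ with $(1,k_j)\in C$ and*

$$
f'''(k_1)\ge0,\qquad f'''(k_2)\le0,\qquad f'''(k_3)\ge0,\qquad f'''(k_4)\le0 .
$$

*Proof.* Suppose such points exist. Reversing the second coordinate axis preserves this sign pattern, so we may assume $k_1<0$. Then $J(k_1)\ge E(k_1)>0$. By Lemma 3(a), the interval $[k_1,k_4]$ contains no axial point, and $J>0$ on it. Next, $E(k_4)\ge J(k_4)>0$ gives $k_4<0$.

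Thus $w=J^{-1/4}$ and $w_0=E^{-1/4}$ are defined on $[k_1,k_4]$. At the four points, $w-w_0$ is successively $\le0$, $\ge0$, $\le0$, $\ge0$. Direct calculation gives

$$
w_0^3w_0''=\frac{5}{48|X|}\,(4+k^{-2})(1+k^{-2})^{1/2}.
$$

For $k<0$ this function is positive and has a positive derivative. Every smooth positive function $\varphi$ satisfies

$$
(\varphi^2)'''=2\varphi^{-2}(\varphi^3\varphi'')'. \tag{18}
$$

Hence $w_0''>0$ and $(w_0^2)'''>0$.

By Lemma 3(b), $\Omega$ has at most one zero, where it passes from positive to negative values. So there is $k_*\in[k_1,k_4]$ with $w''>0$ on $[k_1,k_*)$ and $w''<0$ on $(k_*,k_4]$.

We may assume $k_3\le k_*$. Indeed, suppose $k_*<k_3$. The function $w-w_0$ is strictly concave on $[k_*,k_4]$, nonpositive at $k_3$ and nonnegative at $k_4$. It is therefore negative on $[k_*,k_3)$. This forces $k_2<k_*$, and we can replace $k_3$ by $k_*$.

Let $\hat w$ equal $w$ on $[k_1,k_*]$ and continue along the tangent line of $w$ after $k_*$. Then $\hat w$ is of class $C^2$ and $\hat w\ge w$. The function $\Phi=\hat w^2-w_0^2$ is successively $\le0$, $\ge0$, $\le0$, $\ge0$ at the four points. By the mean value theorem, $\Phi''$ is nonpositive at some point and nonnegative at a later point.

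On the other hand, $(\hat w^2)'''<0$ before $k_*$ by (18) and Lemma 3(b), and $(\hat w^2)'''=0$ after $k_*$. Hence $\Phi''$ is strictly decreasing. This is a contradiction. ∎

**Lemma 5.** *(a) If $|\eta|\le d^2/8$, there are no $d\le T_1<\dots<T_7$ with $F(T_j)>\eta$ for odd $j$ and $F(T_j)<\eta$ for even $j$.*

*(b) The function $F$ does not vanish identically on any interval.*

*Proof.* (a) Suppose such times exist. For $j=1,2,3$ and unit $p$, put

$$
I_j=[T_{2j-1},T_{2j+1}],\qquad N_j(p)=\max_{T\in I_j}\bigl(\sigma(T,p)-p\cdot X+\eta\bigr).
$$

The function $N_j$ is continuous, and it is positive somewhere because $F(T_{2j})<\eta$. The maximized expression is negative at both ends of $I_j$ for every $p$. So whenever $N_j(p)\ge0$, the maximum is interior, and Lemma 2 gives

$$
p\in C,\qquad T(p)\in\operatorname{int}I_j,\qquad N_j(p)=f(p).
$$

The three sets $\{N_j\ge0\}$ are therefore disjoint compact subsets of $C$.

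Choose one component of each set $\{N_j>0\}$. Their closures are three disjoint arcs in $C$, with $f>0$ inside each arc and $f=0$ at its ends. At the ends, $p\cdot X=S(p)+\eta>0$. In particular $X\ne0$. The arcs are shorter than a semicircle, so they lie in the half-plane $p\cdot X>0$.

Project the arcs from the origin onto the line $p=(1,k)$. Since $C$ is convex, $f$ is defined and of class $C^2$ on an interval containing all three projections. On that interval $f'$ takes the successive signs $+,-,+,-,+,-$. Hence $f''$ takes the successive signs $-,+,-,+,-$.

The function $f''$ is continuous, and it is differentiable off the axial point. So $f'''$ takes the successive signs $+,-,+,-$ at nonaxial points. This contradicts Lemma 4.

(b) Suppose $F=0$ on an open interval. For each $T$ in it, choose a unit $p$ with $\sigma(T,p)=p\cdot X$. Since $\sigma(\cdot,p)\le p\cdot X$ on the interval, $T$ is a local maximum point. Thus $p\in C$, $T=T(p)$ and $p\cdot X=S(p)>0$.

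Different $T$ give different $p$. So, for $\eta=0$, the function $f(1,k)$ has infinitely many zeros in an interval that contains no axial point. By Rolle's theorem, $f'''$ has four zeros there. This contradicts Lemma 4. ∎

*Proof of the upper bounds in Theorem 1.* Let $n=2$, and suppose that $F$ has six zeros. By Lemma 5(b), each of the five intervals between them contains a point where $F\ne0$. At three of these points, $F$ has the same sign.

If that sign is negative, take the three points together with four zeros that separate and surround them. They contradict Lemma 5(a) for a small $\eta<0$. If the sign is positive, take the three points, the next of the six zeros after each, and one large $T$. They contradict Lemma 5(a) for a small $\eta>0$. By Lemma 1, there are at most five extremals.

Four windows would give four admissible durations separated by three inadmissible ones. This also contradicts Lemma 5(a) for a small $\eta<0$. So there are at most three windows.

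The left end of a window is a zero of $F$, and its trajectory is locally optimal. Any other extremal duration is a limit of smaller admissible durations. By the Arzelà–Ascoli theorem and the uniqueness in Lemma 1, the corresponding trajectories converge to that extremal, so it is not locally optimal. Thus locally optimal trajectories correspond one-to-one to windows.

Finally, let $v_0,v_1,X$ lie in a two-dimensional subspace of $\mathbb R^n$. Orthogonal projection of the control onto that subspace preserves admissibility, so the windows are those of the planar problem. By the uniqueness in Lemma 1, every extremal control equals its projection. Hence the extremals are also those of the planar problem. ∎

## VI. Nearly one-dimensional case

We now show that the bounds are attained. Take

$$
v_0=(1,\beta),\qquad v_1=(2,\beta),\qquad X=\bigl(\tfrac52-\xi,\;3\beta\bigr).
$$

For $\xi=0$ there is an extremal of duration $3$ whose control is parallel to the first axis. Its first velocity component falls from $1$ to $0$ and then rises to $2$.

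Put $T=3+\rho$ and $p=(\cos\theta,\sin\theta)$ with $|\theta|\le\pi$. Then $d=1$ and $\ell=|\sin\theta|$. By (4), the quantity $Q=4(p\cdot X-\sigma)$ equals

$$
Q=\rho^2+(8+6\rho)(1-\cos\theta)-4\beta\rho\sin\theta-4\xi\cos\theta+R, \tag{19}
$$

where

$$
R=\min_{0<h\le\infty}\Bigl[(T^2-1)(\coth h-1)+\ell^2\Bigl(\coth h-\frac1h\Bigr)\Bigr]\ge0 .
$$

As $\ell\to0$, uniformly for $T$ near $3$,

$$
\ell^2\bigl(1-o(1)\bigr)\le R\le\ell^2-\frac{\ell^2}{2\ln(1/\ell)}+O(\ell^4). \tag{20}
$$

The lower bound holds because the minimizing $h$ tends to infinity by (7). The upper bound comes from the choice $h=2\ln(1/\ell)$.

We choose the parameters in three steps. By (4), the value $F(T)$ depends continuously on the data when $T>d$, so strict inequalities persist under small changes.

1. Let $\xi=0$ and $\beta=\sqrt5/2$. Put $\theta=\rho/\sqrt5$. The quadratic expression $\rho^2-4\beta\rho\theta+5\theta^2$ then vanishes, and (19), (20) give
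$$
Q\le-\frac{\ell^2}{2\ln(1/\ell)}+O(|\rho|^3)<0
$$
for small $\rho\ne0$. Fix a small $\rho_0>0$ with $F(3\pm\rho_0)<0$.

2. Decrease $\beta$ slightly, keeping these two inequalities. The form $\rho^2-4\beta\rho\theta+5\theta^2$ becomes positive definite. By the lower bound in (20), $Q>0$ in a punctured neighborhood of $(\rho,\theta)=(0,0)$. For $\theta$ bounded away from zero and small $\rho$, we have $Q\ge8(1-\cos\theta)-O(|\rho|)>0$. Hence $F(3\pm\rho_1)>0$ for some $0<\rho_1<\rho_0$.

3. Take $\xi>0$ so small that all four inequalities persist. At $\rho=\theta=0$ we have $Q=-4\xi$, so $F(3)<0$.

Now $F$ has the signs $-,+,-,+,-$ at the times

$$
3-\rho_0,\quad 3-\rho_1,\quad 3,\quad 3+\rho_1,\quad 3+\rho_0,
$$

and it is positive for large $T$. The same holds for all nearby planar data. So $F$ has at least five zeros, and by Section V it has exactly five, $T_1<\dots<T_5$. The set of admissible durations is

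$$
[T_1,T_2]\cup[T_3,T_4]\cup[T_5,\infty).
$$

The extremals of durations $T_1,T_3,T_5$ are locally optimal. This completes the proof of Theorem 1. ∎

## VII. Cases of uniqueness

Lemmas 1 and 2 hold in every dimension, and they suffice for the second theorem.

*Proof of Theorem 2.* (a) If $C$ is empty, every $\sigma(\cdot,p)$ is strictly decreasing. Then $F$ is strictly increasing and has exactly one zero.

Suppose that $C$ contains a unit vector $p$. Choose $T>d$ with $\partial\sigma/\partial T>0$, and let $X$ minimize $p\cdot\tilde X$ over $D(T)$. Then $F(T)=0$, and $F<0$ immediately after $T$. Since $F$ tends to infinity, it has another zero.

Still assuming that $p\in C$ is a unit vector, we show that $v_0\cdot v_1>0$. The components of $v_0$ and $v_1$ orthogonal to $p$ are at distance $\ell$, so

$$
v_0\cdot v_1\ge y_0y_1-\ell^2/4 .
$$

The right side is positive if $\ell=0$. If $\ell>0$, then (9) with $h=(s_0+s_1)/2$ gives

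$$
y_0y_1\ge a^2\cosh^2h>a^2h^2=\ell^2/4 .
$$

Hence $v_0\cdot v_1\le0$ implies that $C$ is empty.

Now let $|v_0|=|v_1|$, and let the angle between these vectors be $\alpha<\pi$. The convex cone $C$ is invariant under the reflection exchanging $v_0$ and $v_1$, and under the reflection in their span. By averaging, it is nonempty exactly when it contains the unit vector along $v_0+v_1$. For that vector,

$$
y_0=y_1=|v_0|\cos(\alpha/2),\qquad \ell=2|v_0|\sin(\alpha/2).
$$

With $a=y_0/\cosh s$, condition (3) becomes $\tan(\alpha/2)<s/\cosh s$. This gives the stated threshold.

(b) By (5), $\partial(\sigma/T)/\partial T=(HT-\sigma)/T^2<0$. For $X=0$, the function $F(T)/T=\min_{|p|=1}(-\sigma/T)$ is therefore strictly increasing and has exactly one zero. ∎

## Conclusions

Passing from the line to the plane raises the largest possible number of extremals from three to five, and the number of windows from two to three. In the example of Section VI, the additional window is produced by the logarithmic term in (20). For the return problem with distinct velocities, Theorem 2(b) shows that every solution of the boundary value problem treated numerically in [6] is the global optimum.

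The bounds depend on the shape of the control set. To see this, replace the disk by a centrally symmetric convex body $P$, and take $v_0=v_1=(1,0)$ and $X=(0,1)$. Then $D(T)=Tv_0+T^2P/4$, so $T=1/s$ is admissible exactly when $(-4s,4s^2)\in P$. Choose any $N\ge2$ points of this parabola with $1\le s\le2$, and let $P$ be the convex hull of these points and their negatives. The arcs between consecutive chosen points lie outside $P$, so there are at least $N$ windows.

For the Euclidean ball, the case of linearly independent $v_0,v_1,X$ is not settled here. The proof of Lemma 5 uses the fact that planar adjoint directions lie on a single projective line, and we do not know whether the bound five holds without it.
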